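# Short Proofs of Convergence and Spectral Bounds for a Primal-Dual Newton Method in Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the primal-dual Newton Conjugate Gradients (pdNCG) method which Dassios, Fountoulakis and Gondzio analyzed for Compressed Sensing (CS) with coherent and redundant dictionaries. We give a short, self-contained proof that the method converges globally and at a superlinear rate. The proof uses one bound on a quadratic form and one Taylor estimate. The same bound gives a proof, a few lines long, of an eigenvalue estimate for their preconditioner. Of the two assertions in their spectral theorem, we prove the second with a smaller constant and without restricted isometry. The first is false as stated. We give a counterexample and show that its bound holds apart from an explicitly bounded number of eigenvalues.

## 1. Introduction

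In CS a signal in $\mathbb R^n$ is estimated from measurements $b\in\mathbb R^m$ taken with a matrix $A\in\mathbb R^{m\times n}$. The signal is expected to have few significant coefficients in a real or complex $n\times l$ dictionary $W$ with columns $W_i$. A standard estimate is a minimizer of $c\|W^*x\|_1+\frac12\|Ax-b\|^2$, where $c>0$. The pdNCG method is applied to the smooth version
$$
\text{minimize}\quad f(x):=c\sum_{i=1}^l\Big(\big(\mu^2+|W_i^*x|^2\big)^{1/2}-\mu\Big)+\frac12\|Ax-b\|^2, \tag{1.1}
$$
where $x\in\mathbb R^n$ and $\mu>0$.

### 1.1. Conditions on the Matrices

The convergence analysis needs only
$$
\operatorname{Ker}(W^*)\cap\operatorname{Ker}(A)=\{0\}. \tag{1.2}
$$
This is weaker than the hypothesis in [2], where $W$ is replaced by a subset of its columns. The spectral analysis needs only
$$
\|A\|^2\le 1+\delta\quad\text{for some }\delta\ge0, \tag{1.3}
$$
which follows from the hypothesis $\|AA^\top-I\|\le\delta$ in [2]. For comparison with that paper, recall that the restricted isometry constant $\delta_q$ is the least number such that $\big|\|AWz\|^2-\|Wz\|^2\big|\le\delta_q\|Wz\|^2$ whenever $z$ has at most $q$ nonzero entries.

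### 1.2. Contribution

The method originates in the work of Chan, Golub and Mulet [1] on image restoration. In [2], Dassios, Fountoulakis and Gondzio adapted it to (1.1) and gave a convergence theory and a spectral theorem. The latter also appears in [3]. We treat both.

First, we prove the convergence results, Theorems 4.3, 4.4 and 4.7 in [2], in full. (For complex $W$, a sign misprint in the linearization must be corrected; see Remark 3.1.) The proof in [2] derives Lipschitz continuity of the Hessian by a long calculation, takes positive definiteness from [1], and takes the rate from the theory of inexact Newton methods [4]. We need none of these. The Hessians and the system matrices belong to one continuous family, so they are bounded together. A single number then measures their difference along a step, and it controls both the step-size and the rate. The argument also supplies two steps which are not justified in [2]: the system matrices are *uniformly* positive definite, and the line-search eventually accepts unit steps.

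Second, we replace the proof of Theorem 5.1 in [2, 3] by one chain of two inequalities. The restricted isometry estimates and the auxiliary maximization problem disappear. The resulting bound interpolates between the two cases of that theorem, and it holds at every iterate. The first case cannot be proved as stated, because it is false (Example 5.2).

The general tools are classical. The backtracking estimate follows the usual pattern [11, Chapter 3], [6, Lemma 9]. Comparing the system matrix with the Hessian along the step is an idea of Dennis and Moré [5]. The closest analysis to [2] is that of Fountoulakis and Gondzio [6], who obtain complexity bounds for $W=I$ using strong convexity and Lipschitz Hessians. Superlinear convergence of related semismooth methods is proved in [10] and [8]. The preconditioner generalizes one in [7], and Rayleigh quotients are applied to a preconditioner of the same kind in [9, Lemma 3.4]. Our count of exceptional eigenvalues is the Courant–Fischer dimension argument.

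### 1.3. Format of the Paper and Notation

Section 2 proves the bound on which both parts depend. Section 3 states the method, Section 4 proves its convergence, and Section 5 treats the preconditioner.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\preceq$ for the semidefinite order, and $\operatorname{sym}X:=(X+X^\top)/2$. Kernels are taken in $\mathbb R^n$ unless stated otherwise.

## 2. Derivatives of the Pseudo-Huber Function

Let $L_i\in\mathbb R^{2\times n}$ have rows $\operatorname{Re}W_i^\top$ and $\operatorname{Im}W_i^\top$, so that $\|L_ix\|=|W_i^*x|$. Define the functions of $x$
$$
D_i:=(\mu^2+\|L_ix\|^2)^{-1/2},\qquad p_i:=D_iL_ix,\qquad\text{so that}\quad \|p_i\|^2=1-\mu^2D_i^2. \tag{2.1}
$$
Since $\nabla(1/D_i)=L_i^\top p_i$, we have
$$
\nabla f(x)=c\sum_iL_i^\top p_i+A^\top(Ax-b),\qquad p_i'(x)=D_i(I-p_ip_i^\top)L_i. \tag{2.2}
$$
Let $G$ be the compact set of all $g=(g_1,\dots,g_l)$ with $g_i\in\mathbb R^2$ and $\|g_i\|\le1$. For $g\in G$ put
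$$
S(x,g):=\operatorname{sym}\sum_iD_iL_i^\top(I-g_ip_i^\top)L_i,\qquad \hat B(x,g):=cS(x,g)+A^\top A.
$$
By (2.1) and (2.2), the Hessian is a member of this family:
$$
p(x):=(p_1,\dots,p_l)\in G\qquad\text{and}\qquad\nabla^2f(x)=\hat B(x,p(x)). \tag{2.3}
$$
The next lemma bounds the whole family.

**Lemma 2.1.** *Let $x\in\mathbb R^n$ and $g\in G$. Set $\theta=1$ if $g=p(x)$, and $\theta=1/2$ otherwise. Then*
$$
\theta\mu^2\sum_iD_i^3L_i^\top L_i\ \preceq\ S(x,g)\ \preceq\ \frac2\mu\sum_iL_i^\top L_i.
$$

*Proof.* For $v\in\mathbb R^n$ and $w_i:=L_iv$,
$$
v^\top S(x,g)v=\sum_iD_i\big(\|w_i\|^2-(g_i^\top w_i)(p_i^\top w_i)\big).
$$
The subtracted product has modulus at most $\|g_i\|\|p_i\|\|w_i\|^2$. By (2.1), the factor $\|g_i\|\|p_i\|$ is at most $\frac12(1+\|p_i\|^2)=1-\frac12\mu^2D_i^2$, and it equals $1-\mu^2D_i^2$ when $g_i=p_i$. Together with $D_i\le1/\mu$, this gives both bounds. $\square$

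## 3. Primal-Dual Newton Conjugate Gradients Method

### 3.1. Optimality Conditions

With dual variables $g_i$, the equation $\nabla f(x)=0$ becomes
$$
c\sum_iL_i^\top g_i+A^\top(Ax-b)=0,\qquad D_i^{-1}g_i=L_ix\quad(i=1,\dots,l). \tag{3.1}
$$
Linearizing the second group of equations in a direction $(d,\Delta g)$ gives
$$
g_i+\Delta g_i=p_i+D_i(I-g_ip_i^\top)L_id. \tag{3.2}
$$
Substituting this into the first equation and symmetrizing the matrix gives $\hat B(x,g)d=-\nabla f(x)$.

### 3.2. The Method

Choose $\tau_1\in(0,1)$, $\tau_2\in(0,1/2)$, $x^0\in\mathbb R^n$ and $g^0\in G$. Iteration $k$ uses a tolerance $\eta^k\in[0,1)$ and the matrix $\hat B^k:=\hat B(x^k,g^k)$.

1. Apply preconditioned conjugate gradients (PCG), started at zero, to $\hat B^kd=-\nabla f(x^k)$. Stop at an iterate $d^k$ with
$$
\|\hat B^kd^k+\nabla f(x^k)\|\le\eta^k\|\nabla f(x^k)\|. \tag{3.3}
$$
2. Evaluate the right side of (3.2) at $(x^k,g^k,d^k)$, and let $g_i^{k+1}$ be its projection onto the closed unit disc.
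3. Let $\alpha^k$ be the first number $t$ among $1,\tau_1,\tau_1^2,\dots$ for which
$$
f(x^k+td^k)\le f(x^k)-\tau_2t\,(d^k)^\top\hat B^kd^k, \tag{3.4}
$$
and set $x^{k+1}:=x^k+\alpha^kd^k$.

The preconditioner may be any symmetric positive definite matrix, and it may depend on $k$. If $\nabla f(x^k)=0$, then $d^k=0$.

We use one textbook fact [11, Chapter 5]. For a symmetric positive definite system, PCG started at zero finds the solution in at most $n$ steps. Each iterate lies in the current Krylov subspace, and its residual is orthogonal to that subspace. In particular,
$$
(d^k)^\top\hat B^kd^k=-(d^k)^\top\nabla f(x^k). \tag{3.5}
$$

**Remark 3.1.** The system in [2] is defined as the linearization of (3.1), but the off-diagonal entries of $I-g_ip_i^\top$ are printed there with the opposite sign. For real $W$ these terms drop out of $\hat B$. For complex $W$ the sign is a misprint: with the scalar $W=1+\sqrt{-1}$, it would give the pseudo-Huber function the second derivative $2D_1$ instead of $2\mu^2D_1^3$. We use the actual linearization (3.2).

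## 4. Convergence Analysis

In this section we assume (1.2) and set $\Omega:=\{x:f(x)\le f(x^0)\}$.

### 4.1. Global Convergence

We begin with bounds which do not depend on the iteration.

**Lemma 4.1.** *There are constants $0<a\le M$ such that $0\preceq\hat B\preceq MI$ on $\mathbb R^n\times G$ and $\hat B\succeq aI$ on $\Omega\times G$. The function $f$ has a unique minimizer $x_\star$, and*
$$
a\|x-x_\star\|\le\|\nabla f(x)\|\le M\|x-x_\star\|\qquad(x\in\Omega). \tag{4.1}
$$

*Proof.* By Lemma 2.1 and (1.2), $\hat B$ is bounded and is positive definite at every point of $\mathbb R^n\times G$. This gives $M$, and by (2.3) it shows that $f$ and $\Omega$ are convex. By (1.2), $\|W^*x\|_1+\|Ax\|$ is a norm. It is bounded on $\Omega$, so $\Omega$ is compact and contains a minimizer $x_\star$. Continuity of $\hat B$ on the compact set $\Omega\times G$ gives $a$.

For $x\in\Omega$ we have $\nabla f(x)=H(x-x_\star)$, where $H$ is the mean of $\nabla^2f$ over the segment from $x_\star$ to $x$. Since $aI\preceq H\preceq MI$, we obtain (4.1), and with it uniqueness. $\square$

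The next lemma describes one iteration in terms of the number
$$
\varepsilon^k:=\max_{0\le t\le1}\|\nabla^2f(x^k+td^k)-\hat B^k\|.
$$
Both matrices lie between $0$ and $MI$, so $\varepsilon^k\le M$.

**Lemma 4.2.** *Every iteration is well defined, $(x^k,g^k)\in\Omega\times G$, and $\alpha^k\ge\tau_1a/(a+M)$. If $\varepsilon^k\le(1-2\tau_2)a$, then $\alpha^k=1$ and*
$$
\|\nabla f(x^{k+1})\|\le(\eta^k+\varepsilon^k/a)\,\|\nabla f(x^k)\|. \tag{4.2}
$$

*Proof.* Suppose inductively that $(x^k,g^k)\in\Omega\times G$, and drop the index $k$. Then $\hat B\succeq aI$, so step 1 terminates. By the definition of $\varepsilon$, for $0\le t\le1$,
$$
\|\nabla f(x+td)-\nabla f(x)-t\hat Bd\|\le t\varepsilon\|d\|. \tag{4.3}
$$
Take the inner product with $d$ and integrate in $t$. Using (3.5) and $a\|d\|^2\le d^\top\hat Bd$, we get
$$
f(x+td)\le f(x)-t\Big(1-\frac t2\Big(1+\frac\varepsilon a\Big)\Big)d^\top\hat Bd.
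$$
Thus (3.4) holds for every $t\in(0,1]$ with $t(1+\varepsilon/a)\le2(1-\tau_2)$. This includes all $t\le a/(a+M)$. Hence the line-search stops with $\alpha\ge\tau_1a/(a+M)$, and the next iterate lies in $\Omega\times G$.

If $\varepsilon\le(1-2\tau_2)a$, then $t=1$ is included as well. By (3.5), $a\|d\|\le\|\nabla f(x)\|$, so (3.3) and (4.3) at $t=1$ give (4.2). $\square$

The lower bound on the step-size gives convergence of both the primal and the dual variables.

**Theorem 4.3.** *Let (1.2) hold and let $\eta^k\le\eta<1$ for all $k$. Then $(x^k,g^k)$ converges to the solution $(x_\star,p(x_\star))$ of (3.1), and $\hat B^k\to\nabla^2f(x_\star)$.*

*Proof.* By (3.4), $f(x^k)-f(x^{k+1})\ge\tau_2\alpha^ka\|d^k\|^2$. Since $f\ge0$ and $\alpha^k$ is bounded away from zero, $d^k\to0$. By (4.1) and (3.3),
$$
(1-\eta)\,a\|x^k-x_\star\|\le(1-\eta)\|\nabla f(x^k)\|\le\|\hat B^kd^k\|\le M\|d^k\|\to0.
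$$
The matrices multiplying $d^k$ in (3.2) are bounded, so the right side of (3.2) tends to $p_i(x_\star)$. The projection in step 2 is continuous and fixes this point. Hence $g^k\to p(x_\star)$, and (2.3) gives the limit of $\hat B^k$. $\square$

### 4.2. Local Rate of Convergence

The rate now follows from the second part of Lemma 4.2.

**Theorem 4.4.** *Let (1.2) hold and let $\eta^k\to0$. Then $\alpha^k=1$ for all large $k$, and the convergence is superlinear:*
$$
\|x^{k+1}-x_\star\|+\|g^{k+1}-p(x_\star)\|=o(\|x^k-x_\star\|).
$$

*Proof.* Theorem 4.3 applies because $\sup_k\eta^k<1$. Since $x^k\to x_\star$, $d^k\to0$ and $\hat B^k\to\nabla^2f(x_\star)$, we have $\varepsilon^k\to0$. Write $e^k:=x^k-x_\star$. For large $k$, Lemma 4.2 and (4.1) give $\alpha^k=1$ and
$$
\|e^{k+1}\|\le\frac Ma\Big(\eta^k+\frac{\varepsilon^k}a\Big)\|e^k\|=o(\|e^k\|).
$$
This is the primal rate. It implies $d^k=-e^k+o(\|e^k\|)$. By (2.2), the matrix multiplying $d^k$ in (3.2) tends to $p_i'(x_\star)$. The right side of (3.2) is therefore
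$$
p_i(x^k)-p_i'(x_\star)e^k+o(\|e^k\|)=p_i(x_\star)+o(\|e^k\|).
$$
Projection onto the disc does not increase the distance to $p_i(x_\star)$, which gives the dual rate. $\square$

## 5. Preconditioning

Fix $x\in\mathbb R^n$, $g\in G$ and $0<\rho\le1/2$. The preconditioner of [2] and the preconditioned matrix are
$$
N:=cS(x,g)+\rho I,\qquad C:=N^{-1/2}\hat B(x,g)N^{-1/2}.
$$
The matrix $C$ is symmetric and similar to $N^{-1}\hat B$. For a threshold $\nu>0$, let $J:=\{i:D_i\ge\nu\}$ and $\sigma:=l-|J|$. Let $W_J$ consist of the columns indexed by $J$, and put
$$
T:=\sum_{i\in J}L_i^\top L_i=\operatorname{Re}(W_JW_J^*),\qquad K:=\operatorname{Ker}T=\operatorname{Ker}(W_J^*).
$$
Let $P$ be the orthogonal projector onto $K$. With $\theta$ as in Lemma 2.1, set
$$
\gamma:=\theta c\mu^2\nu^3\lambda^+_{\min}(T),\qquad\chi:=1+\delta-\rho.
$$
Here $\lambda_{\min}^+(T)$ is the least nonzero eigenvalue of $T$, read as $0$ if $T=0$.

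Theorem 5.1 in [2, 3] concerns the case $g=p(x)$, $\delta_\sigma<1/2$ and $\rho\in[\delta_\sigma,1/2]$. It uses the constant
$$
\hat\chi:=\tfrac12\Big(\chi+1+\sqrt{5\chi^2-2\chi+1}\Big)\ \ge\ \tfrac12(3\chi+1)\ >\ \chi
$$
and makes two assertions about the eigenvalues $\lambda$ of $C$.

- **(S1)** If the eigenvectors of $C$ lie outside $K$, then $|\lambda-1|\le\hat\chi/(\gamma+\rho)$.
- **(S2)** If they lie in $K$, then $|\lambda-1|\le\hat\chi/\rho$.

The following theorem shows that the relevant quantity is the angle between the eigenvector and $K$.

**Theorem 5.1.** *Let (1.3) hold. If $Cu=\lambda u$ and $\|u\|=1$, then*
$$
|\lambda-1|\le\chi\left(\frac{\|Pu\|^2}{\rho}+\frac{1-\|Pu\|^2}{\gamma+\rho}\right). \tag{5.1}
$$
*In particular, every eigenvalue satisfies $|\lambda-1|\le\chi/\rho$. The bound*
$$
|\lambda-1|\le\frac{\chi}{\gamma+\rho} \tag{5.2}
$$
*holds whenever $u\perp K$, and it fails for at most $2\dim K$ eigenvalues, counted with multiplicity.*

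*Proof.* The spectrum of $\hat B-N=A^\top A-\rho I$ lies in $[-\rho,\chi]$, and $\rho\le\chi$. Hence $\|\hat B-N\|\le\chi$. By Lemma 2.1,
$$
N\succeq\rho I+\theta c\mu^2\nu^3T\succeq\rho P+(\gamma+\rho)(I-P).
$$
Now $C-I=N^{-1/2}(\hat B-N)N^{-1/2}$, and inversion reverses the order of positive definite matrices. So for every unit vector $u$,
$$
|u^\top(C-I)u|\le\chi\,u^\top N^{-1}u\le\chi\left(\frac{\|Pu\|^2}{\rho}+\frac{1-\|Pu\|^2}{\gamma+\rho}\right). \tag{5.3}
$$
For an eigenvector this is (5.1).

By (5.3), the span of the eigenvectors with $\lambda-1>\chi/(\gamma+\rho)$ contains no unit vector of $K^\perp$. Its dimension is therefore at most $\dim K$. The same holds for the eigenvectors with $\lambda-1<-\chi/(\gamma+\rho)$. $\square$

Since $\chi<\hat\chi$, the theorem contains (S2). It contains (S1) when $K=\{0\}$, and in general when "outside $K$" is replaced by "orthogonal to $K$". It needs no restricted isometry, and it applies to the matrices $\hat B^k$ at every iteration.

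The number of exceptional eigenvalues is controlled by $\sigma$. The dimension of $K$ is at most that of the complex kernel of $W_J^*$, so
$$
\dim K\le n-\operatorname{rank}W_J\le\sigma+n-\operatorname{rank}W.
$$
Thus (5.2) has at most $2\sigma$ exceptions when $W$ has rank $n$. It has at most $2\sigma+2$ for isotropic total variation, where the rank is $n-1$.

We now show that (S1) itself fails, even at the minimizer and with all its hypotheses satisfied.

**Example 5.2.** Let $W=I_5$, $c=1$, $\rho=1/2$ and $\mu=10^{-2}$. Since $W$ is real, we treat each $p_i$ as a scalar. Let the four rows of $A$ be an orthonormal basis of the orthogonal complement of $\mathbf 1:=(1,\dots,1)^\top$. Then
$$
AA^\top=I,\qquad A^\top A=I-\tfrac15\mathbf 1\mathbf 1^\top,
$$
so $\delta=0$, $\delta_1=1/5$ and $\delta_2=2/5$.

Take $x=(1,-r,-r,-r,-r)^\top$. The sum $\sum_ip_i(x)$ is positive at $r=0$ and negative at $r=\mu$. Choose $r\in(0,\mu)$ at which it vanishes, and set $g:=p(x)$ and $b:=A(x+p(x))$. Then $\nabla f(x)=p(x)-A^\top Ap(x)=0$, so $x=x_\star$.

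For $\nu:=D_2$ we have $\sigma=1$ and $K=\operatorname{span}\{e_1\}$, where $e_1$ is the first coordinate vector. The matrix $N=\operatorname{diag}(\mu^2D_i^3+\frac12)$ is diagonal, and all off-diagonal entries of $\hat B$ equal $-1/5$. Hence $e_1$ is not an eigenvector of $C$, and no eigenvector lies in $K$.

Here $\gamma=\mu^2\nu^3\ge1/(2\sqrt2\,\mu)>35$ and $\hat\chi=(3+\sqrt5)/4<1.31$. So (S1) asserts that $|\lambda-1|<0.04$ for every eigenvalue. However, with $s:=\mu^2D_1^3<10^{-4}$,
$$
\lambda_{\max}(C)\ge e_1^\top Ce_1=\frac{s+4/5}{s+1/2}>\frac32.
$$

The proof of (S1) in [2, 3] infers $u^\top Tu\ge\lambda^+_{\min}(T)$ from $u\notin K$. The valid inequality is $u^\top Tu\ge\lambda^+_{\min}(T)(1-\|Pu\|^2)$, and its right side is small when $u$ is close to $K$.

**Remark 5.3.** The count $2\dim K$ is attained. Take $W=I_2$, $A=(1,1)/\sqrt2$, $c=1$, $\rho=1/2$, $x=e_1$, $g=p(x)$ and $\nu=1/\mu$. Then $\delta=0$, $\dim K=1$ and $\gamma=1/\mu$. The eigenvalues of $C$ are $1\pm\frac12(N_{11}N_{22})^{-1/2}$. As $\mu\to0$, their distance from one is asymptotic to $\sqrt{\mu/2}$, so both violate (5.2).

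## 6. Conclusions

The only estimate on the pseudo-Huber function needed in the analysis of pdNCG is Lemma 2.1. Combined with the Taylor estimate (4.3), it yields global and superlinear convergence under the kernel condition (1.2) alone. Combined with the bound on $\|A\|$, it shows that all but $2\dim K$ eigenvalues of the preconditioned matrix lie within $\chi/(\gamma+\rho)$ of one. The remaining eigenvalues can stay away from one, but they lie within $\chi/\rho$ of it for every $\mu$.

## References

Numbered statements in [2, 3, 6, 9] refer to the arXiv versions.

[1] T. F. Chan, G. H. Golub, and P. Mulet. A nonlinear primal-dual method for total variation-based image restoration. *SIAM J. Sci. Comput.*, 20(6):1964–1977, 1999.

[2] I. Dassios, K. Fountoulakis, and J. Gondzio. A second-order method for compressed sensing problems with coherent and redundant dictionaries. arXiv:1405.4146, 2014.

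[3] I. Dassios, K. Fountoulakis, and J. Gondzio. A preconditioner for a primal-dual Newton conjugate gradient method for compressed sensing problems. *SIAM J. Sci. Comput.*, 37(6):A2783–A2812, 2015. arXiv:1501.00047.

[4] R. S. Dembo, S. C. Eisenstat, and T. Steihaug. Inexact Newton methods. *SIAM J. Numer. Anal.*, 19:400–408, 1982.

[5] J. E. Dennis and J. J. Moré. Quasi-Newton methods, motivation and theory. *SIAM Review*, 19(1):46–89, 1977.

[6] K. Fountoulakis and J. Gondzio. A second-order method for strongly convex $\ell_1$-regularization problems. *Math. Program.*, 156:189–219, 2016. arXiv:1306.5386.

[7] K. Fountoulakis, J. Gondzio, and P. Zhlobich. Matrix-free interior point method for compressed sensing problems. *Math. Program. Comput.*, 6:1–31, 2014. arXiv:1208.5435.

[8] H. Gfrerer, S. Hubmer, S. Kindermann, J. Kultima, R. Ramlau, and T. Tarvainen. Efficient TV regularization of large-scale linear inverse problems via the SCD semismooth\* Newton method with applications in tomography. arXiv:2605.12041, 2026.

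[9] J. Gondzio, M. Lassas, S.-M. Latva-Äijö, S. Siltanen, and F. Zanetti. Material-separating regularizer for multi-energy X-ray tomography. arXiv:2107.03535, 2021.

[10] M. Hintermüller and G. Stadler. An infeasible primal-dual algorithm for total bounded variation-based inf-convolution-type image restoration. *SIAM J. Sci. Comput.*, 28(1):1–23, 2006.

[11] J. Nocedal and S. J. Wright. *Numerical Optimization*. Springer, New York, second edition, 2006.
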